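# A short proof of sure screening for the sparsity-restricted pseudo-score estimator in the additive hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Liu and Wang (2019) showed that the sparsity-restricted pseudo-score estimator retains every important feature of an ultra-high-dimensional additive hazards model with probability tending to one. Their proof compares all candidate models and rests on a martingale large deviation lemma whose proof is omitted. We give a short proof that starts from the definition of the hazard function and quotes no concentration inequality or martingale theorem. If a feature is missed, then one of $2p$ explicit positive random variables, each of mean one, must be exponentially large. Markov's inequality finishes the argument. The proof also gives a finite-sample bound, and it weakens the rate condition $2\tau_1+3\tau_2+2m<1$ to $2\tau_1+\tau_2+m<1$.

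**Keywords** Additive hazards model · Joint feature screening · Likelihood ratio · Sure screening property

## 1 Introduction

Survival studies often record far more features than subjects, and most features must be discarded before a model is fitted. The essential requirement on this step is the sure screening property of Fan and Lv (2008): the probability of losing an important feature should tend to zero. Gorst-Rasmussen and Scheike (2013) studied it for marginal screening of censored data. Xu and Chen (2014) screened features jointly by maximizing a likelihood under a sparsity constraint, and Yang et al. (2016) carried their approach to the Cox model.

Chen et al. (2019) developed joint screening for the additive hazards model

$$
\lambda(t|\boldsymbol Z)=\lambda_0(t)+\boldsymbol Z^T\boldsymbol\beta^*, \tag{1}
$$

in which $\lambda_0$ is an unknown baseline hazard and $\boldsymbol\beta^*\in\mathbb R^p$ is sparse. Their main result, Theorem 1, is the sure screening property of the sparsity-restricted pseudo-score estimator. Its proof controls the objective on a sphere for each underfitted model, extends the bound by concavity, and sums over the models. The probabilistic input is a tail bound for the score, for which the reader is referred to the proof of Theorem 3.1 in Bradic et al. (2011). That proof splits the score into an independent sum and a remainder. It treats the sum by Bernstein's inequality and the remainder by the martingale inequality of van de Geer (1995).

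Other score bounds appear in work on penalized estimation. For model (1), Lin and Lv (2013) used empirical processes, and Gaïffas and Guilloux (2012) proved a Bernstein inequality with an observable variance term; see also Zhang et al. (2017). Huang et al. (2013, Lemma 3.3) gave a Hoeffding-type bound for the Cox model. It is the closest earlier statement to our Lemma 1, and its constant is better. Hou et al. (2017, Lemma A.4) obtained a related bound by discretizing time. Such bounds can be adapted to shorten the screening proof, but each brings its own concentration argument with it.

This paper gives a complete proof, including the score bound, from calculus and Markov's inequality. Its devices are known. Comparing a constrained estimator directly with the true parameter is the usual basic inequality of sparse regression; see Raskutti et al. (2011), and Zheng et al. (2014) for its use in excluding false negatives. Our mean-one variable is the stochastic exponential of Doléans-Dade (1970), and identity (7) below is a standard counting process fact (Fleming and Harrington 1991). We verify both directly. Bounding a product through $\log(1+y)\ge y-y^2$ appears in Cesa-Bianchi et al. (2007) and, for discrete-time martingales, in Wintenberger (2017). Cui and Papanicolaou (2026, Lemma S.7.1) use a one-sided counting process version. Our contribution is to reduce the screening theorem to these few steps. Because each subject fails at most once, no variance has to be estimated.

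Section 2 defines the estimator and states the theorem. Section 3 compares the arguments and records an error bound. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Sparsity-restricted pseudo-score estimator

Let $(T_i,C_i,\boldsymbol Z_i)$, $i=1,\dots,n$, be independent copies of a survival time, a censoring time and a covariate vector $(T,C,\boldsymbol Z)$. Given $\boldsymbol Z$, the time $T$ has hazard (1) and is independent of $C$. Follow-up ends at a finite time $\tau$. Write $\lambda_i(t)=\lambda(t|\boldsymbol Z_i)$ and

$$
N_i(t)=I(T_i\le t\wedge C_i),\qquad Y_i(t)=I(T_i\wedge C_i\ge t),\qquad M_i(t)=N_i(t)-\int_0^tY_i(s)\lambda_i(s)\,\mathrm ds .
$$

Let $\bar{\boldsymbol Z}(t)=\sum_iY_i(t)\boldsymbol Z_i/\sum_iY_i(t)$, taken to be zero when nobody is at risk. The pseudo-score of Lin and Ying (1994) is $\boldsymbol U_n(\boldsymbol\beta)=\boldsymbol b_n-\boldsymbol V_n\boldsymbol\beta$, where

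$$
\boldsymbol b_n=\frac1n\sum_{i=1}^n\int_0^\tau\{\boldsymbol Z_i-\bar{\boldsymbol Z}(t)\}\,\mathrm dN_i(t),\qquad
\boldsymbol V_n=\frac1n\sum_{i=1}^n\int_0^\tau\{\boldsymbol Z_i-\bar{\boldsymbol Z}(t)\}^{\otimes2}Y_i(t)\,\mathrm dt
$$

and $\boldsymbol a^{\otimes2}=\boldsymbol a\boldsymbol a^T$. Since $\sum_iY_i(t)\{\boldsymbol Z_i-\bar{\boldsymbol Z}(t)\}=\boldsymbol 0$, we have

$$
\boldsymbol U_n(\boldsymbol\beta^*)=\frac1n\sum_{i=1}^n\int_0^\tau\{\boldsymbol Z_i-\bar{\boldsymbol Z}(t)\}\,\mathrm dM_i(t). \tag{2}
$$

For a compact parameter set $\mathcal B$ and a positive integer $k$, the estimator is any measurable maximizer

$$
\hat{\boldsymbol\beta}\in\operatorname*{argmax}_{\boldsymbol\beta\in\mathcal B,\ \|\boldsymbol\beta\|_0\le k}L_n(\boldsymbol\beta),\qquad L_n(\boldsymbol\beta)=\boldsymbol b_n^T\boldsymbol\beta-\tfrac12\boldsymbol\beta^T\boldsymbol V_n\boldsymbol\beta, \tag{3}
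$$

where $\|\cdot\|_0$ counts nonzero coordinates. The selected and true models are $\hat M=\{j:\hat\beta_j\ne0\}$ and $M_0=\{j:\beta_j^*\ne0\}$. We may suppose that $M_0$ is nonempty. Put $q=|M_0|$ and $w=\min_{j\in M_0}|\beta_j^*|$.

### 2.2 Sure screening property

We list the assumptions of Chen et al. (2019) under their original numbers. Let $\bar{\boldsymbol z}(t)=E\{Y_1(t)\boldsymbol Z_1\}/E\{Y_1(t)\}$. The constants $K,c_1,\dots,c_4,\tau_1,\tau_2$ are positive and do not depend on $n$.

**Assumption 1** (i) $\boldsymbol\beta^*\in\mathcal B$; (ii) $\lambda_0$ is integrable on $[0,\tau]$; (iii) $\mathrm{pr}\{Y_1(\tau)=1\}>0$; (iv) $\|\boldsymbol Z\|_\infty\le K$ almost surely.

**Assumption 2** Almost surely, $d_n=\sup_t\|\bar{\boldsymbol Z}(t)-\bar{\boldsymbol z}(t)\|_\infty$ and $e_n=\sup_t|n^{-1}\sum_iY_i(t)-EY_1(t)|$ form bounded sequences. Here $t\in[0,\tau]$, and in $d_n$ only times with a nonempty risk set are needed.

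**Assumption 3** The variables $\varepsilon_{ij}=\int_0^\tau\{Z_{ij}-\bar z_j(t)\}\,\mathrm dM_i(t)$ have finite variances $\sigma_j^2$, and $E|\varepsilon_{ij}|^l\le l!\,c_1^{l-2}\sigma_j^2/2$ for all $j$ and all integers $l\ge2$.

**Assumption 4** $w\ge c_2n^{-\tau_1}$ and $q\le k\le c_3n^{\tau_2}$.

**Assumption 5** Every principal submatrix of $\boldsymbol V_n$ indexed by a set $M\supset M_0$ with $|M|\le2k$ has smallest eigenvalue at least $c_4$.

As $\boldsymbol V_n$ is random, Assumption 5 describes an event, which we call $\mathcal E_n$. We need only $\mathrm{pr}(\mathcal E_n)\to1$, and we understand the assumption in this sense.

**Theorem 1** *Under Assumptions 1(i), (ii), (iv), 4 and 5,*

$$
\mathrm{pr}(M_0\not\subset\hat M)\le\mathrm{pr}(\mathcal E_n^c)+2p\exp\left[-\frac n4\min\left\{1,\frac{c_4^2w^2}{32K^2k}\right\}\right]. \tag{4}
$$

*In particular, if $\log p=O(n^m)$ with $m>0$ and $2\tau_1+\tau_2+m<1$, then*

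$$
\mathrm{pr}(M_0\subset\hat M)\to1\qquad\text{as }n\to\infty .
$$

Theorem 1 of Chen et al. (2019) reaches the same limit under all of Assumptions 1–5, with $\log p=O(n^m)$, $0<m<1/2$, and

$$
2\tau_1+\tau_2<1,\qquad 2\tau_1+3\tau_2<1-2m,\qquad \max_j\sigma_j^2=O(n^{1/2-\tau_1-\tau_2/2}). \tag{5}
$$

The middle condition implies $2\tau_1+\tau_2+m<1$, so their theorem is a special case of ours. For example, when $\tau_1=\tau_2=0.1$, the admissible range grows from $m<0.25$ to $m<0.7$.

The original Assumption 1(iv) does not name its bound, and we have read it in the usual way, as uniform in $n$. Remark 1 in the Appendix proves the original theorem also when that bound may grow arbitrarily with $n$.

## 3 Discussion

The proof is shorter for two reasons. First, $\hat{\boldsymbol\beta}$ is compared only with $\boldsymbol\beta^*$. This removes the estimators for individual models, the localization to spheres and the concavity step. It also replaces a union over as many as $p^k$ models by a union over $2p$ signed coordinates.

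Second, the score is handled in one piece, through a product with one factor for each observed failure. There are at most $n$ factors, so the quadratic error in the logarithm of the product has a deterministic bound. The proof of Theorem 1 therefore needs no population approximation to $\bar{\boldsymbol Z}$, no control of predictable variation and no discretization of time.

The same lines bound the estimation error, a question raised in Section 5 of Chen et al. (2019). Let $0<\alpha<1$ and $4\log(2p/\alpha)\le n$. By (8) and (9) below, with probability at least $\mathrm{pr}(\mathcal E_n)-\alpha$,

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\frac{8K}{c_4}\sqrt{\frac{2k\log(2p/\alpha)}{n}} .
$$

This bound and (4) hold for any $k$-sparse estimator whose objective value is at least $L_n(\boldsymbol\beta^*)$. Guo et al. (2020) give screening results for near-optimal subsets in the linear model. We do not claim that the hard-thresholding iterates of Chen et al. (2019) reach this objective value, and their Theorems 2 and 3 on that algorithm are outside our scope.

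## Appendix: Proof of the theorem

Call a process $G(t)$ *predictable* if it is a Borel function of $t$ and $(T_i,C_i,\boldsymbol Z_i)_{i\le n}$ whose value is unchanged when any $T_i\ge t$ is replaced by $\infty$. The processes $Y_i(t)$ and $\bar{\boldsymbol Z}(t)$ have this property.

**Lemma 1** *Under Assumption 1(ii), let $H_1,\dots,H_n$ be predictable with $|H_i|\le1$, and put $W=\sum_i\int_0^\tau H_i\,\mathrm dM_i$. Then*

$$
\mathrm{pr}(W\ge nx)\le\exp(-nx^2/4),\qquad 0\le x\le1. \tag{6}
$$

*Proof* Condition throughout on all covariates and censoring times. The $T_i$ are then independent, with densities $\lambda_i(t)\,\mathrm{pr}(T_i\ge t)$ on $[0,\tau]$. In particular, almost surely no two failures in $[0,\tau]$ coincide.

For every bounded predictable $G$,

$$
E\int_0^\tau G\,\mathrm dM_i=0. \tag{7}
$$

To see this, fix the other survival times as well, and let $g(t)$ be the value of $G(t)$ when $T_i=\infty$. Since $G(t)=g(t)$ for $t\le T_i$, the integral equals

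$$
g(T_i)I(T_i\le C_i\wedge\tau)-\int_0^{C_i\wedge\tau}g(t)\lambda_i(t)I(T_i\ge t)\,\mathrm dt .
$$

Both terms have mean $\int_0^{C_i\wedge\tau}g(t)\lambda_i(t)\,\mathrm{pr}(T_i\ge t)\,\mathrm dt$, which proves (7).

Now let $\theta=x/2\le1/2$ and define

$$
R(t)=\exp\left\{\sum_{i=1}^n\int_0^t\log(1+\theta H_i)\,\mathrm dN_i-\theta\sum_{i=1}^n\int_0^tH_iY_i\lambda_i\,\mathrm ds\right\}.
$$

(This is the likelihood ratio for changing each hazard $\lambda_i$ to $(1+\theta H_i)\lambda_i$.) Between failures, $R$ is absolutely continuous with derivative $-\theta R\sum_iH_iY_i\lambda_i$. When subject $i$ is observed to fail at $t$, it jumps by $\theta R(t-)H_i(t)$. Adding these increments gives

$$
R(\tau)=1+\theta\sum_{i=1}^n\int_0^\tau R(t-)H_i(t)\,\mathrm dM_i(t).
$$

The process $R(t-)$ involves only times before $t$, so it is predictable. It is bounded by $(3/2)^n\exp(\sum_i\int_0^\tau\lambda_i\,\mathrm dt)$, a finite constant under our conditioning. Hence $ER(\tau)=1$ by (7).

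For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$, because the difference vanishes at zero and has derivative $y(1+2y)/(1+y)$. There are at most $n$ failures, so

$$
\log R(\tau)\ge\theta W-n\theta^2 .
$$

Thus $W\ge nx$ forces $R(\tau)\ge\exp(nx^2/4)$. Markov's inequality gives (6) conditionally, and therefore also unconditionally. □

*Proof of Theorem 1* Write $\boldsymbol U=\boldsymbol U_n(\boldsymbol\beta^*)$ and $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$. The vector $\boldsymbol\beta^*$ is feasible in (3), and $\boldsymbol\Delta$ is supported on $M_0\cup\hat M$, a set of at most $2k$ indices. On $\mathcal E_n$, therefore,

$$
0\le L_n(\hat{\boldsymbol\beta})-L_n(\boldsymbol\beta^*)=\boldsymbol\Delta^T\boldsymbol U-\tfrac12\boldsymbol\Delta^T\boldsymbol V_n\boldsymbol\Delta\le\sqrt{2k}\,\|\boldsymbol\Delta\|_2\|\boldsymbol U\|_\infty-\tfrac{c_4}2\|\boldsymbol\Delta\|_2^2,
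$$

and so

$$
\|\boldsymbol U\|_\infty\ge c_4\|\boldsymbol\Delta\|_2/\sqrt{8k}. \tag{8}
$$

By (2), applying Lemma 1 to the $2p$ choices $H_i=\pm(Z_{ij}-\bar Z_j)/(2K)$ gives

$$
\mathrm{pr}(\|\boldsymbol U\|_\infty\ge2Kx)\le2p\exp(-nx^2/4),\qquad0\le x\le1. \tag{9}
$$

If some $j\in M_0$ is missed, then $\|\boldsymbol\Delta\|_2\ge|\beta_j^*|\ge w$. Hence (4) follows from (8) and (9) with $x=\min\{1,\,c_4w/(2K\sqrt{8k})\}$.

By Assumption 4, $nx^2$ is at least a positive constant times $n^{1-2\tau_1-\tau_2}$. This dominates $\log(2p)=O(n^m)$ when $2\tau_1+\tau_2+m<1$, so the right side of (4) tends to zero. □

**Remark 1** This remark is needed only if $K$ may depend arbitrarily on $n$. In that case assume all the original hypotheses, including (5). Put $a=1/2-\tau_1-\tau_2/2$, so that $m<a<1/2$ and $\max_j\sigma_j^2\le An^a$ for a constant $A>0$. Let $\eta=c_2c_4/(2\sqrt{8c_3})$.

Inequality (8) does not involve $K$. On $\mathcal E_n$, a missed feature therefore forces, for some $j$, one of the two terms in

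$$
U_j=\frac1n\sum_i\varepsilon_{ij}-\frac1n\sum_i\int_0^\tau(\bar Z_j-\bar z_j)\,\mathrm dM_i
$$

to be at least $\eta n^{a-1/2}$ in absolute value. This is the decomposition of Bradic et al. (2011).

For the first term, $E\varepsilon_{ij}=0$ by (7). Expanding the exponential and using Assumption 3 gives $Ee^{\theta\varepsilon_{ij}}\le1+\theta^2\sigma_j^2\le\exp(\theta^2An^a)$ for $|\theta|\le1/(2c_1)$. For large $n$, Markov's inequality with $\theta=\pm\eta/(2A\sqrt n)$ bounds the probability that this term is too large for some $j$ by $2p\exp\{-\eta^2n^a/(4A)\}$.

For the second term, fix $D>0$. On $\{d_n\le D\}$ the term is unchanged when its integrand is clipped to $[-D,D]$, and the clipped integrand is predictable. For large $n$, Lemma 1 bounds the corresponding probability by $\mathrm{pr}(d_n>D)+2p\exp\{-\eta^2n^{2a}/(4D^2)\}$.

Let $n\to\infty$ and then $D\to\infty$. Since $a>m$ and Assumption 2 implies $d_n=O_p(1)$, we again obtain $\mathrm{pr}(M_0\subset\hat M)\to1$.
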